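\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{Range}

\title{Randomized Subspace Approximations:\\ A Short Proof of the Space-agnostic Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The space-agnostic bounds of Dong, Martinsson, and Nakatsukasa describe every canonical angle of a Gaussian randomized SVD, from above and below, in terms of the spectrum alone. We give a short, self-contained proof with explicit constants. Its only probabilistic inputs are the volume ratio of two balls and the moment generating function of a squared Gaussian. The main step is to clip the inverse of the tail Gram matrix. The upper bounds then need only the trace of that matrix, and so they hold without the original effective-rank assumption. The proof also avoids a step of the original argument that can fail. Finally, we show that the lower bound for right singular vectors requires the effective rank at its own exponent, which corrects the printed hypothesis.
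\end{abstract}

\section{Introduction}

Many computations with a large matrix use only its leading singular subspaces, and the randomized SVD \cite{HMT} is a standard way to approximate them. It multiplies the matrix by $l$ Gaussian vectors, applies $q$ power iterations, and factors the small matrix that results. The quality of the output is measured by its canonical angles to the true leading $k$-dimensional subspaces.

Concretely, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values. Put $p=4q+2$ for the left subspace and $p=4q+4$ for the right one. Theorem~3.1 of Dong's thesis \cite{Dong}, obtained with Martinsson and Nakatsukasa \cite{DMN}, says that the $i$-th angle satisfies
\[
  \cot^2\theta_i\approx\frac{l\,\sigma_i^p}{\sum_{j>k}\sigma_j^p}
\]
with exponentially small failure probability. The relative error is $O(\sqrt{k/l}+\sqrt{l/\eta})$, where $\eta$ is an effective rank of the spectral tail. The thesis collects four separate projects. We take this theorem as its main statistical guarantee for randomized dimension reduction, and it is the subject of this paper.

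\subsection{Our Contributions}

\paragraph{An elementary proof.}
We reduce the theorem to sums of Gaussian outer products with weights in $[0,1]$, using the scalar inequalities
\begin{equation}\label{eq:scalar}
  \min\{1/x,\,2\}\ge 2-x,\qquad \min\{x,\,1\}\ge x-x^2/4\qquad(x>0).
\end{equation}
Such a sum is bounded by testing it on one random vector. We use no nets, subexponential norms, Bernstein inequality, or Gaussian comparison theorem.

\paragraph{Sharper hypotheses.}
Our upper bounds do not involve $\eta$. The lower bounds need $\eta$ to be computed at the exponent $p$ in question. The statement in \cite{Dong,DMN} uses $4q+2$ for both subspaces. Read literally, one of its four inequalities is therefore false (Example~\ref{ex:spike}). We prove that inequality with the exponent corrected, and the other three as printed or in a stronger form.

\subsection{Related Work}

Residual errors of the randomized SVD are analyzed in \cite{HMT}, and sharp worst-case versions are given in \cite{EW}. Saibaba \cite{Saibaba} bounds the canonical angles through singular value gaps. Wang and Townsend \cite{WT} derive the exact distribution of the largest angle by means of zonal polynomials, and deduce upper bounds in terms of Frobenius norms. The closest work is \cite{Dong,DMN}, which contains the only earlier argument we know for the two-sided bounds. We start from the same formula for the angles, a form of the classical tangent formulas \cite{ZK}.

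Concentration of sample covariance matrices is usually proved by nets and Bernstein's inequality, or by Gaussian comparison \cite{Vershynin}. Zhivotovskiy \cite[Prop.~2]{Zh} replaces the net by an average over balls. Our Lemma~\ref{lem:gauss} is a standard estimate, and we do not claim its ingredients. Its proof combines the volume comparison behind nets and ball averages, the idea of detecting an extreme eigenvalue with a random vector \cite{Dixon}, and the usual Chernoff bound for weighted chi-squares \cite{LM}. Truncation is also a familiar device for lower tails of covariance matrices, which are known to need weaker assumptions than upper tails \cite{Oliveira}. What we add is the reduction of the angle bounds to this one elementary estimate.

Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:main} states and proves the bounds, and Appendix~\ref{app} proves the lemma.

\section{Problem Setup}\label{sec:setup}

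\subsection{Notation}

Let $\F$ be $\mathbb R$ or $\mathbb C$. Let $A\in\F^{m\times n}$ have rank $r$ and reduced SVD $A=U\Sigma V^*$, with $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$. The first $k$ columns of $U$ and $V$ form $U_k$ and $V_k$. The tail sums and effective ranks are
\[
  T_p\triangleq\sum_{j=k+1}^r\sigma_j^p,\qquad
  \eta_p\triangleq T_p^2/T_{2p}\in[1,r-k].
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\lambda_i$ for the $i$-th largest eigenvalue. A standard Gaussian vector or matrix over $\F$ has independent entries. They are $\mathcal N(0,1)$ in the real case, and have independent $\mathcal N(0,1/2)$ real and imaginary parts in the complex case.

\subsection{Randomized SVD and Power Iterations}

The algorithm draws a standard Gaussian $\Omega\in\F^{n\times l}$, whose scaling is immaterial.\footnote{The sketch is Gaussian over the field of $A$. The proof in \cite{Dong} uses the same convention when it treats $V^*\Omega$ as a Gaussian matrix with independent entries.} It computes an orthonormal basis $Q$ for the range of $(AA^*)^qA\Omega$ and returns the SVD $QQ^*A=\widehat U_l\widehat\Sigma_l\widehat V_l^*$. The matrix $G\triangleq V^*\Omega\in\F^{r\times l}$ is again standard Gaussian, and
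\begin{equation}\label{eq:ranges}
  \range(\widehat U_l)=\range(U\Sigma^{2q+1}G),\qquad
  \range(\widehat V_l)=\range(V\Sigma^{2q+2}G).
\end{equation}

\subsection{Canonical Angles}

If $Y$ and $Z$ have $k$ and $l\ge k$ orthonormal columns, then $\angle_i(Y,Z)\in[0,\pi/2]$ is the angle whose cosine is the $i$-th largest singular value of $Y^*Z$. For $1\le i\le k$, we abbreviate
\[
  \theta_i^{(4q+2)}\triangleq\angle_i(U_k,\widehat U_l),\qquad
  \theta_i^{(4q+4)}\triangleq\angle_i(V_k,\widehat V_l).
\]
Since $U$ and $V$ are isometries, \eqref{eq:ranges} shows that the $\theta_i^{(p)}$ are the angles in $\F^r$ between the span of the first $k$ coordinate vectors and $\range(\Sigma^{p/2}G)$.

\section{Space-agnostic Bounds via Clipping}\label{sec:main}

The angles depend on the tail through the inverse of one Gram matrix. A few large eigenvalues of that matrix have little effect on the trace of its inverse, so there is no need to bound them individually.

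\begin{theorem}\label{thm:main}
Let $q\ge0$ and $k+l\le r$, and suppose that $\eps_1\triangleq36\sqrt{k/l}<1$. With probability at least $1-e^{-k}-e^{-l}$, the following hold for both $p\in\{4q+2,4q+4\}$ and all $1\le i\le k$. First,
\begin{equation}\label{eq:upper}
  \sin\theta_i^{(p)}\le\left(1+(1-\eps_1)\,\frac{l\,\sigma_i^p}{T_p}\right)^{-1/2}.
\end{equation}
Second, if $\eps_2\triangleq14\sqrt{l/\eta_p}\le1/2$, then
\begin{equation}\label{eq:lower}
  \sin\theta_i^{(p)}\ge\left(1+\frac{1+\eps_1}{1-\eps_2}\cdot\frac{l\,\sigma_i^p}{T_p}\right)^{-1/2}.
\end{equation}
\end{theorem}

The conditions on $\eps_1$ and $\eps_2$ are the assumptions $l=\Omega(k)$ and $\eta=\Omega(l)$ of \cite[Thm.~3.1]{Dong} with explicit constants. The second of those assumptions implies $k+l\le r$. The upper bounds in \cite{Dong} have $(1-\eps_1)/(1+\eps_2)$ in place of $1-\eps_1$, so they follow from \eqref{eq:upper}.

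The proof uses one estimate, proved as Lemma~\ref{lem:gauss}. For independent standard Gaussian vectors $z_j\in\F^d$ and weights $a_j\in[0,1]$ with $\sum_j a_j^2\le\nu$,
\begin{equation}\label{eq:gauss}
  \PP\bigg[\Big\|\sum_j a_j(z_jz_j^*-I_d)\Big\|>12\sqrt{\nu t}\bigg]\le\frac{e^{-t}}{4}
  \qquad\text{whenever } d\le t\le\frac{\nu}{36}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $p$ and rescale $A$ so that $T_p=1$. The tail weights $w_j\triangleq\sigma_j^p$, $j>k$, then satisfy $\sum w_j=1$ and $\sum w_j^2=1/\eta_p$. Let $g_j^*$ be the $j$-th row of $G$, let $G_1$ consist of the first $k$ rows, and put
\[
  D\triangleq\diag(\sigma_1^{p/2},\dots,\sigma_k^{p/2}),\qquad
  M\triangleq\sum_{j>k}w_j\,g_jg_j^*,\qquad
  H\triangleq G_1M^{-1}G_1^*.
\]
The matrix $M$ is independent of $G_1$, and is invertible almost surely because $r-k\ge l$.

The matrix $\Sigma^{p/2}GM^{-1/2}$ has top block $B\triangleq DG_1M^{-1/2}$ and Gram matrix $I+B^*B$. The cosines of the angles are therefore the singular values of $B(I+B^*B)^{-1/2}$. Since $BB^*=DHD$,
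\begin{equation}\label{eq:angles}
  \sin\theta_i^{(p)}=\big(1+\lambda_i(DHD)\big)^{-1/2}.
\end{equation}
By monotonicity of eigenvalues, it suffices to bound $H$ by multiples of $I$.

\medskip\noindent\textbf{Upper bound.}
Condition on $M$, and let $\mu_1,\dots,\mu_l$ be its eigenvalues. The images $h_1,\dots,h_l\in\F^k$ of its orthonormal eigenvectors under $G_1$ are independent standard Gaussian vectors. With $b_j\triangleq\min\{1/\mu_j,2\}$,
\[
  H=\sum_{j=1}^l\mu_j^{-1}h_jh_j^*\ \succeq\ H_0\triangleq\sum_{j=1}^l b_j\,h_jh_j^*.
\]
Apply \eqref{eq:gauss} with $t=k$ and $\nu=l$ to the matrix $H_0/2$. Apply it also, unconditionally and with $d=1$, to the scalar $\tr M=\sum_{j>k}\sum_{s=1}^l w_j|G_{js}|^2$. Outside an event of probability $e^{-k}/2$,
\begin{equation}\label{eq:head}
  \Big\|H_0-\sum_j b_j\,I\Big\|\le24\sqrt{kl},\qquad \tr M\le l+12\sqrt{kl}.
\end{equation}
By \eqref{eq:scalar}, $\sum_j b_j\ge2l-\tr M$. Hence $H\succeq(l-36\sqrt{kl})\,I=(1-\eps_1)\,l\,I$, which gives \eqref{eq:upper}.

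\medskip\noindent\textbf{Lower bound.}
Put $c\triangleq6\sqrt{l\eta_p}$ and $a_j\triangleq\min\{cw_j,1\}$. Then $\sum a_j^2\le36l$, and $\sum a_j\ge c-9l$ by \eqref{eq:scalar}. Apply \eqref{eq:gauss} with $d=t=l$ and $\nu=36l$. Outside an event of probability $e^{-l}/4$,
\[
  cM\succeq\sum_{j>k}a_j\,g_jg_j^*\succeq(c-9l-72l)\,I\succeq c\,(1-\eps_2)\,I.
\]
If $\eps_2\le1/2$, then $1/\mu_j\le1/(1-\eps_2)\le2$ for every $j$. Thus $H=H_0$, and \eqref{eq:head} yields
\[
  H\preceq\Big(\frac{l}{1-\eps_2}+24\sqrt{kl}\Big)I\preceq\frac{1+\eps_1}{1-\eps_2}\,l\,I,
\]
which gives \eqref{eq:lower}. A union bound over the two values of $p$ finishes the proof.
\end{proof}

\begin{remark}[Comparison with the existing proof]
The argument in \cite{Dong,DMN} obtains \eqref{eq:angles} from the Woodbury identity. It then bounds both $G_1G_1^*$ and $M$ on both sides. The tool is a weighted covariance lemma \cite[Lemma~A.1]{Dong}, proved from a net, estimates for squares of subgaussian variables, and Bernstein's inequality. In particular, the upper bounds on the angles rest on $M\preceq(1+\eps_2)I$.

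We replace that matrix inequality by the scalar bound on $\tr M$. Some change is necessary here, because the matrix inequality does not follow from $\eta_p=\Omega(l)$. The proof of \cite[Lemma~A.1]{Dong} restricts the deviation to $O(\sum_j w_j^2/\max_j w_j)$, and this restriction is missing from its statement.
\end{remark}

The next example shows this failure, and also why \eqref{eq:lower} needs $\eta_p$. It is not used in the proof.

\begin{example}[A tail with one spike]\label{ex:spike}
Fix $k$ and take $q=0$. Let $\sigma_1=\dots=\sigma_k=2$ and $\sigma_{k+1}=1$, followed by $N^3$ singular values equal to $1/N$. Then $T_2=N+1$, $T_4=1+1/N$, and $\eta_2=N(N+1)$. Let $N\to\infty$.

(i) Take $p=2$ and $l=\lceil N^{3/2}\rceil$. Then $k/l\to0$ and $l/\eta_2\to0$, but $\|M\|\ge\|g_{k+1}\|^2/(N+1)\to\infty$ in probability. So $M\preceq(1+\eps_2)I$ fails, while Theorem~\ref{thm:main} applies.

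(ii) Take $p=4$ and fix any $l>k$. Using only the first $k+1$ rows of $G$, choose a unit vector $z$ with $g_{k+1}^*z=0$ and $G_1z\ne0$, which is possible almost surely. The first $k$ coordinates of $\Sigma^2Gz$ form the nonzero vector $4G_1z$, whose law does not depend on $N$. The other coordinates have total expected squared norm $1/N$. Hence $\sin\angle_1(V_k,\widehat V_l)\to0$ in probability. On the other hand, $\eta_2\to\infty$ and $l\sigma_1^4/T_4\le16l$. Thus \eqref{eq:lower} for $p=4$ is false with $\eta_2$ in place of $\eta_4$, whatever the absolute constants.
\end{example}

\section{Discussion}

The two directions of the space-agnostic bounds use different information about the tail. The upper bounds need only the trace of its Gram matrix, so they also cover rapidly decaying spectra and any number of power iterations. The lower bounds need its smallest eigenvalue, and this is the only place where the effective rank is restricted. We have not optimized the constants. Like those of \cite{Dong}, they are too large to explain the accuracy observed there for $l$ as small as $1.6k$.

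\appendix
\section{Technical Lemma}\label{app}

\begin{lemma}\label{lem:gauss}
Let $z_1,\dots,z_N\in\F^d$ be independent standard Gaussian vectors, and let $a_j\in[0,1]$ satisfy $\sum_j a_j^2\le\nu$. If $d\le t\le\nu/36$, then $S\triangleq\sum_j a_j(z_jz_j^*-I_d)$ satisfies $\PP[\|S\|>12\sqrt{\nu t}]\le e^{-t}/4$.
\end{lemma}

\begin{proof}
Let $\beta=1$ for $\F=\mathbb R$ and $\beta=2$ for $\F=\mathbb C$. Independently of $S$, draw $x$ uniformly from the ball of radius $3/2$ about the origin of $\F^d$, and put $y=x/\|x\|$.

Given $S$, let $u$ be a unit eigenvector with eigenvalue $\pm\|S\|$. By comparing volumes, $\|x-u\|\le1/2$ with probability $3^{-\beta d}$. In that case $u$ is within $1/2$ of the span of $y$, so $|u^*y|^2\ge3/4$. Splitting $y$ along $u$ and $u^\perp$ then gives $|y^*Sy|\ge(\frac34-\frac14)\|S\|$. Therefore
\begin{equation}\label{eq:test}
  \PP\big[\|S\|>12\sqrt{\nu t}\big]\le3^{\beta d}\;\PP\big[|y^*Sy|>6\sqrt{\nu t}\big].
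\end{equation}

Given $y$ instead, $\beta\,y^*Sy=\sum_j a_j(\xi_j-\beta)$, where the $\xi_j=\beta|y^*z_j|^2$ are independent chi-square variables with $\beta$ degrees of freedom. For $|s|\le1/4$,
\[
  \log\E\,e^{s(\xi_j-\beta)}=\beta\Big(-s-\tfrac12\log(1-2s)\Big)=\beta\sum_{i\ge2}\frac{(2s)^i}{2i}\le2\beta s^2.
\]
Take $\lambda=\frac32\sqrt{t/\nu}\le1/4$ and apply Markov's inequality to $\exp(\pm\lambda\beta\,y^*Sy)$:
\[
  \PP\big[|y^*Sy|>6\sqrt{\nu t}\big]\le2\exp\big(2\beta\lambda^2\nu-6\beta\lambda\sqrt{\nu t}\big)=2e^{-9\beta t/2}.
\]
Since $1\le d\le t$ and $\log3<1.1$, the right side of \eqref{eq:test} is at most $2e^{-3.4t}\le e^{-t}/4$.
\end{proof}

\end{document}
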